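# Projection onto Historical Descent Directions Gives Gradient Descent the Accelerated Communication Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several Federated Learning (FL) methods save communication by describing each gradient through its coordinates along past descent directions. Their existing guarantees show no worst-case benefit from this projection. We prove that it can save as much uplink communication as Nesterov acceleration. We introduce two algorithms, `HistFL` for unbiased compressors and `HistFL+EF` for biased ones. They keep the client encoders of `ProjFL` and `ProjFL+EF` (Descours, Deroose and Ramon, 2025). The model follows gradient descent with step $1/L$, projected onto logarithmically many averages of past directions. With $M$ arbitrarily heterogeneous convex clients, exact local gradients and condition number $\kappa$, each halving of the error costs $O(\kappa+\beta+\beta\sqrt{\kappa/M})$ rounds for unbiased compressors with second-moment parameter $\beta$. It costs $O(\kappa+\sqrt\kappa/\delta)$ rounds for $\delta$-contractive compressors. Thus Top-$k$ can drop all but a fraction $\kappa^{-1/2}$ of the coordinates while preserving the rate of uncompressed gradient descent. No momentum, line search, local training or knowledge of $\kappa$ is used. The compression-dependent terms are optimal among span protocols, even if scalars are free. We also give guarantees for convex and non-convex objectives.

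## 1 Introduction

In FL, a server coordinates $M$ clients in order to solve

$$\text{Minimize } f(w)=\frac1M\sum_{i=1}^M f_i(w)\ \text{ over } \mathbb R^d,$$

where only client $i$ can evaluate $f_i$. When $d$ is large, sending a vector is expensive and sending a few scalars is not. This suggests reusing vectors that both sides already know. A client can describe part of its gradient exactly, by coordinates along earlier descent directions, and compress only the remainder.

Descours, Deroose and Ramon [1] built `ProjFL` and `ProjFL+EF` on this idea and observed savings of up to a factor of eight. Related schemes appear in [2–4]. The proofs in [1], however, bound the remainder by the whole gradient, so the same bounds hold with the projection removed. Their step sizes shrink with the compression level. Under heterogeneity, they guarantee only a neighborhood of the optimum, even with exact gradients.

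This leaves a basic question: *how much communication can projection onto historical directions save?*

The analogous question for local training was answered by `ProxSkip` [5]. It keeps the $O(\kappa)$ iteration count of gradient descent while communicating $O(\sqrt\kappa)$ times. We prove a statement of this kind for gradient projection.

### 1.1 Main Contributions

- **Algorithm Design.** The directions decoded by the server are used to build a small subspace. The model then moves along the exact projection of $\nabla f$ onto that subspace. The number of extra scalars per round is logarithmic in the compression factor.
- **Theoretical Guarantees.** The step size is $1/L$ at every compression level, and $f$ never increases. The usual terms $\kappa/\delta$ and $\beta\kappa/M$ become $\sqrt\kappa/\delta$ and $\beta\sqrt{\kappa/M}$, with no assumption on heterogeneity. For non-convex objectives with Lipschitz Hessian, compression affects only a lower-order term (Theorem 1).
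- **Optimality.** No span protocol improves the compression-dependent terms of the linear rate, whatever history it stores and however many scalars it exchanges (Theorem 2).

**Outline.** Section 2 describes the compressors and earlier work. Section 3 defines the algorithms, and Section 4 states the results. Section 5 discusses their limits. All proofs are in the appendices.

## 2 Setting and State of the Art

### 2.1 Compressors

At each round, every client applies a compressor $\mathcal C$ to one vector. The compressors of a round are independent of earlier rounds and satisfy one of the following assumptions.

- **H1 (unbiased).** For all $x$, $\mathbb E\,\mathcal C(x)=x$ and $\mathbb E\|\mathcal C(x)\|^2\le\beta\|x\|^2$, where $\beta\ge1$. The compressors of different clients are independent.
- **H1′ (contractive).** For all $x$, $\mathbb E\|\mathcal C(x)-x\|^2\le(1-\delta)\|x\|^2$, where $0<\delta\le1$. Independence across clients is not required.

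Rand-$k$ satisfies H1 with $\beta=d/k$. Top-$k$ satisfies H1′ with $\delta=k/d$.

### 2.2 Algorithm Design

The table gives the order of the number of rounds per halving of the error, for $L$-smooth and $\mu$-strongly convex clients with exact gradients. Here $\kappa=L/\mu$.

| Method | Under H1 | Under H1′ |
|---|---|---|
| `ProjFL`; `ProjFL+EF` [1] (to a neighborhood) | $\kappa+\beta\kappa/M$ | $\kappa/\delta$ |
| `DIANA` [6]; `EF21` [7], `EControl` [8] | $\kappa+\beta+\beta\kappa/M$ | $\kappa/\delta$ |
| `ADIANA` [9, 10]; `NEOLITHIC` [11] | $\sqrt\kappa+\beta+\beta\sqrt{\kappa/M}$ | $\sqrt\kappa/\delta$, times logarithms |
| **Theorem 1** | $\kappa+\beta+\beta\sqrt{\kappa/M}$ | $\kappa+\sqrt\kappa/\delta$ |
| Lower bound ([10, 11], Theorem 2) | $\beta+\beta\sqrt{\kappa/M}$ | $\sqrt\kappa/\delta$ |

**Error Feedback and acceleration.** Error Feedback goes back to [12], and tight analyses of it are given in [13]. The methods in the third row use momentum tuned with $\mu$. `NEOLITHIC` also calls the compressor $\tilde O(1/\delta)$ times per model update, while the accelerated method of [14] periodically sends uncompressed gradients. For convex objectives, `ADEF` [15] uses two compressions per update and needs $O(\delta^{-2}\varepsilon^{-1/2})$ rounds. Its authors ask whether the dependence on $\delta$ can be improved. Under H1, local training gives another route to accelerated communication [16].

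**Reusing past directions.** Besides [1–4], a projection onto an anchor is analyzed in [17], and [18] adds a persistent guiding direction to random subspace descent. We know of no earlier proof that such projections improve the worst-case dependence of communication on $\kappa$.

**Subspace minimization.** The idea closest to our proof is due to Nemirovski [19]; see also [20]. Exact minimization over a subspace containing a sum of past gradients makes the next gradient orthogonal to that sum, and this yields acceleration. Kuruzov, Dorofeev and Gasnikov [21] study when exact subspace methods accelerate without knowing $\mu$. We use the same orthogonality, but we solve no subproblem, and our subspaces are built from compressed messages. We also borrow dyadic time intervals from adaptive online learning [22], and the averaging of iterates under a Lipschitz Hessian from work such as [23].

## 3 Two New Algorithms

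Both algorithms have two parameters $b\le K$, which are powers of two. Each client averages its last $K$ directions, and the shared subspace changes every $b$ rounds. We write

$$g_t^i=\nabla f_i(w_t),\qquad g_t=\nabla f(w_t),\qquad I_k=\{kb,\dots,(k+1)b-1\},$$

and call $I_k$ a *block*. Dropping the client index always means averaging over clients.

### 3.1 `HistFL`

Client $i$ encodes $g_t^i$ as in `ProjFL`. This produces a direction $\mathsf D_t^i$ that the server can reconstruct. In [1], the model moves along $\mathsf D_t$. Here, $\mathsf D_t$ only serves to define a subspace.

Call $b,2b,4b,\dots,Kb^2$ the *scales*. The *anchors* of block $k$ are the times

$$\mathcal A_k=\{a\in\mathbb Z:\ \text{for some scale } n,\ \ n\mid a\ \text{ and }\ 0<kb-a<2n\}.$$

The subspace used during block $k$ is

$$V_k=\operatorname{span}\Big\{\sum_{t=a}^{kb-1}\mathsf D_t,\ \ w_{kb}-w_a\ :\ a\in\mathcal A_k\Big\}.\tag{1}$$

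Each anchor thus contributes the average decoded direction and the average step since that time. Let $\Pi_k$ be the orthogonal projection onto $V_k$.

> **Algorithm 1: `HistFL`**
>
> **Initialization.** Each client sends $\nabla f_i(w_0)$ uncompressed, and the server broadcasts the average. For $t<0$, set $w_t=w_0$ and $\mathsf D_t^i=\nabla f_i(w_0)$.
>
> **For** $t=0,1,\dots$, with $k=\lfloor t/b\rfloor$:
>
> 1. Client $i$ computes $g_t^i$ and $\bar{\mathsf D}_t^i=\frac1K\sum_{u=1}^K\mathsf D_{t-u}^i$.
> 2. It writes $g_t^i=\alpha_t^i\bar{\mathsf D}_t^i+r_t^i$ with $r_t^i\perp\bar{\mathsf D}_t^i$, taking $\alpha_t^i=0$ if $\bar{\mathsf D}_t^i=0$.
> 3. It computes $\mathsf M_t^i=\mathcal C(r_t^i)$.
> 4. It sends $\alpha_t^i$, $\mathsf M_t^i$, and the coordinates of $\Pi_kg_t^i$ in a common basis of $V_k$.
> 5. Client $i$ and the server set $\mathsf D_t^i=\alpha_t^i\bar{\mathsf D}_t^i+\mathsf M_t^i$.
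> 6. The server broadcasts the averaged coordinates. Everyone sets
> $$p_t=\Pi_kg_t,\qquad w_{t+1}=w_t-\tfrac1L\,p_t.$$
> 7. If $t$ ends its block, the server broadcasts $\mathsf S_k=\sum_{u\in I_k}\mathsf D_u$.

The scale $b$ gives one anchor, and every other scale gives at most two. Hence

$$\dim V_k\le4\log_2(Kb)+2.$$

Since $\mathcal A_{k+1}\subseteq\mathcal A_k\cup\{kb\}$, maintaining (1) takes logarithmically many stored vectors. The downlink carries one full vector per block.

### 3.2 `HistFL+EF`

For biased compressors we use the encoder of `ProjFL+EF`, with the step size taken out of the compressor. Set $e_0^i=0$ and replace line 3 by

$$\mathsf M_t^i=\mathcal C(r_t^i+e_t^i),\qquad e_{t+1}^i=r_t^i+e_t^i-\mathsf M_t^i.$$

The other lines are unchanged.

## 4 Theoretical convergence results

A function is *$L$-smooth* if its gradient is $L$-Lipschitz. Throughout, each $f_i$ is $L$-smooth and $f^*=\inf f>-\infty$. Let $W^*$ be the set of minimizers of $f$, and let $F_t=\mathbb Ef(w_t)-f^*$.

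**Definition 1 (Quadratic growth).** For $0<\mu\le L$, the function $f$ has $\mu$-quadratic growth if $W^*\neq\emptyset$ and $f(w)-f^*\ge\frac\mu2\operatorname{dist}(w,W^*)^2$ for all $w$.

Every $\mu$-strongly convex function has this property.

### 4.1 On `HistFL` and `HistFL+EF`

We treat two settings together.

- **(U)** H1 holds, and `HistFL` is run with $K\ge12\beta$ and $Mb^2\ge\beta K$.
- **(B)** H1′ holds, and `HistFL+EF` is run with $K=b\ge100/\delta$.

The smallest admissible parameters satisfy

$$\text{(U):}\quad K<24\beta,\quad b\le1+10\beta/\sqrt M;\qquad\qquad\text{(B):}\quad K=b<200/\delta.\tag{2}$$

**Theorem 1.** *Assume (U) or (B). Then $f(w_{t+1})\le f(w_t)$ for every $t$ and every realization. Let $0<\varepsilon<F_0$ and $Q=\lceil\log_2(F_0/\varepsilon)\rceil$. For a universal constant $C$, the following holds.*

1. *If each $f_i$ is convex and $f$ has $\mu$-quadratic growth, then $F_T\le\varepsilon$ whenever*
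$$T\ge C\big(\kappa+b\sqrt\kappa+K\big)\,Q,\qquad\kappa=L/\mu.$$

2. *If each $f_i$ is convex and $\operatorname{dist}(w,W^*)\le R$ on the set $\{f\le f(w_0)\}$, then $F_T\le\varepsilon$ whenever*
$$T\ge C\Big(\frac{LR^2}{\varepsilon}+b\sqrt{\frac{LR^2}{\varepsilon}}+KQ\Big).$$

3. *Suppose that $\nabla^2f$ is $H$-Lipschitz, with no convexity assumption. Let $n=Kb^2$ and let $T$ be a positive multiple of $n$. Draw $s$ uniformly from $\{0,n,\dots,T-n\}$ and set $w^{\mathrm{out}}=\frac1n\sum_{t=s}^{s+n-1}w_t$. Then*
$$\mathbb E\|\nabla f(w^{\mathrm{out}})\|\le C\sqrt{\frac{LF_0}{T}}+\frac{Hn^2F_0}{LT}.$$

Item 1 and (2) give the rates in the table. The same iterates satisfy all three items, since the algorithms do not use $\mu$, $R$, $H$ or $\varepsilon$. For Top-$k$, items 1 and 2 are deterministic.

**Remark 1 (Communication cost).** In both examples below, item 1 gives $O(\kappa Q)$ rounds, as for uncompressed gradient descent.

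- With Top-$k$ and $k=\lceil d/\sqrt\kappa\rceil$, each client sends $O\big((d\sqrt\kappa+\kappa\log2\kappa)Q\big)$ numbers. The bounds for gradient descent and `EF21` are $O(d\kappa Q)$.
- With Rand-$k$, $M\le\kappa$ and $k=\lceil d/\sqrt{M\kappa}\rceil$, each client sends $O\big((d\sqrt{\kappa/M}+\kappa\log2\kappa)Q\big)$ numbers. The term involving $d$ is that of `ADIANA`.

These counts include all scalars. In both cases we may take $b$ of order $\sqrt\kappa$, so each client receives $O\big((d\sqrt\kappa+\kappa\log2\kappa)Q\big)$ numbers.

**Remark 2 (Convex and non-convex objectives).** Put $\bar\kappa=LR^2/\varepsilon$. Under (B) and (2), item 2 gives $O(\bar\kappa+\sqrt{\bar\kappa}/\delta)$ rounds. The bounds for `EControl` and `ADEF` are $O(\bar\kappa/\delta)$ and $O(\sqrt{\bar\kappa}/\delta^2)$. At $\delta=\bar\kappa^{-1/2}$, both are of order $\bar\kappa^{3/2}$, while ours is of order $\bar\kappa$.

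Those two bounds use $R_0=\operatorname{dist}(w_0,W^*)$ in place of $R$. We obtain the same dependence, at the cost of a logarithm, by applying item 1 to $f_i+\frac{\varepsilon}{2R_0^2}\|\cdot-w_0\|^2$.

In item 3, the leading term of the round complexity is $LF_0/\varepsilon^2$ at every compression level. For objectives that are only $L$-smooth, the lower bound of [24] carries an extra factor $1/\delta$.

**Remark 3 (Larger subspaces).** The proof is unchanged if clients project onto the span of their last $K$ directions, as suggested in [1]. It is also unchanged if $V_k$ is the span of all $\mathsf S_j$ with $j<k$.

**On the proof of Theorem 1.** Each step discards the vector $g_t-p_t$, which can be almost the whole gradient. What we control is the sum of these vectors. Up to compression errors, the sum discarded since an anchor lies in $V_k$. The part discarded during block $k$ is orthogonal to $V_k$. The contributions of successive blocks therefore add in squared norm (Lemma 2).

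The contribution of a block is large only if the gradients have recently changed. Each such change is paid for by a decrease of $f$ (Lemmas 1 and 3). In the convex case, the average gradient over $n$ rounds then has squared norm at most of order

$$L\Big(\frac1n+\frac{b^2}{n^2}\Big)\times(\text{recent decrease of } f).$$

The first term is that of gradient descent. The second is the cost of compression, and it decays at the accelerated rate.

### 4.2 On optimality

The lower bounds of [10, 11] concern methods whose uplink messages all pass through the compressor. Projection methods also send exact scalars, so we consider a class that allows them.

**Definition 2 (Span protocol).** Let $w_0=0$ and $\mathcal P_0=\operatorname{span}\{\nabla f_i(0):i\in[M]\}$. At round $t$, client $i$ compresses one vector from the smallest closed subspace that contains $\mathcal P_t$ and is mapped into itself by $\nabla f_i$. The space $\mathcal P_{t+1}$ is spanned by $\mathcal P_t$ and the $M$ messages. The output satisfies $w_T\in\mathcal P_T$. All choices may depend on the past and on full knowledge of $f_1,\dots,f_M$.

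The last clause makes every scalar free. The class contains `HistFL`, `ProjFL`, their Error Feedback versions, `DIANA`, `EF21` and `ADIANA`.

**Theorem 2.** *Let $M$ be even and $\kappa=L/\mu>1$. Set $(\tau,P)=(\beta,M/2)$ under H1, and $(\tau,P)=(1/\delta,1)$ under H1′. Define*

$$N_*=\tau\max\Big\{1,\frac14\sqrt{\frac{\kappa-1}{P}}\Big\}.$$

*There exist $L$-smooth, $\mu$-strongly convex quadratics $f_i$ on a Hilbert space, and compressors satisfying the assumption, such that every span protocol obeys*

$$F_T\ge\frac1\kappa\Big(2+\frac{4P}{\kappa-1}\Big)^{-2}\Big(1-\frac1{N_*}\Big)^TF_0\qquad\text{for all }T\ge1.$$

The proof of Theorem 1 holds verbatim in Hilbert spaces. For $\kappa\ge2$ and the parameters (2), its first item gives $O\big((\kappa+N_*)Q\big)$ rounds. This is optimal among span protocols, as $\varepsilon\to0$, whenever $N_*\ge\kappa$.

The term $\kappa$ is also necessary for any method whose steps have length at most $\|\nabla f(w_t)\|/L$. Indeed, on $f_i(w)=\frac\mu2\|w-w^*\|^2$, such a method satisfies $\|w_t-w^*\|\ge(1-1/\kappa)^t\|w_0-w^*\|$.

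## 5 Conclusion and Discussion

Projection onto historical descent directions makes the cost of compression additive. Up to a constant, the number of rounds is that of gradient descent plus the minimum that the compressor imposes on any span protocol. This bears on all three directions proposed in [1]. A subspace of logarithmic dimension suffices, it already provides accelerated communication, and it also reduces the downlink.

The results have limits. Under light compression, momentum methods need fewer rounds. We assume exact local gradients and full participation, whereas [1] allows gradient noise. Our constants are large, and we report no experiments. Extending Theorem 1 to stochastic gradients with optimal sample complexity remains open.

## Appendix A. Proof of Theorem 1

Let $\mathcal F_t$ be generated by the compressors of the rounds before $t$, and put $\xi_t^i=\mathsf D_t^i-g_t^i$. For $t<0$, set $p_t=r_t^i=e_t^i=0$; note that $\xi_t^i=0$ as well. By induction on $t$, all vectors below have finite second moments.

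We use three facts about the encoders.

- In both settings, $\|r_t^i\|\le\|g_t^i-\bar{\mathsf D}_t^i\|$.
- Under (U), $\mathbb E[\xi_t^i\mid\mathcal F_t]=0$ and $\mathbb E\|\xi_t^i\|^2\le\beta\,\mathbb E\|r_t^i\|^2$. The $\xi_t^i$ are uncorrelated for distinct pairs $(i,t)$.
- Under (B), $\xi_t^i=e_t^i-e_{t+1}^i$.

We use one fact about the subspaces. Let $n$ be a scale, let $n\mid a$, and let $t\in I_k\cap[a,a+2n)$ with $k\ge0$. Then

$$w_t-w_a\in V_k\qquad\text{and}\qquad\sum_{u=a}^{kb-1}\mathsf D_u\in V_k.\tag{3}$$

Indeed, either $a=kb$ or $a\in\mathcal A_k$, and $w_t-w_{kb}\in V_k$. Taking $n=b$ and $a=(k-1)b$ shows that $\mathsf S_{k-1}\in V_k$.

Set $\Lambda=L$ if every $f_i$ is convex, and $\Lambda=2KL$ otherwise.

**Lemma 1.** *The following inequalities hold for every realization.*

1. *For all $t$, $\|p_t\|^2\le2L\big(f(w_t)-f(w_{t+1})\big)$. Hence, for $a\le t\le a+n$,*
$$\|w_t-w_a\|^2\le\frac{2n}L\big(f(w_a)-f(w_{a+n})\big).\tag{4}$$

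2. *If $n$ is a scale, $n\mid a$ and $n'\in\{n,2n\}$, then*
$$\sum_{t=a}^{a+n'-1}\langle g_t,w_t-w_a\rangle\le f(w_a)-f(w_{a+n'}).\tag{5}$$

3. *If $n\in\{b,K\}$ and $n\mid a$, then*
$$\sum_{t=a}^{a+2n-1}\frac1M\sum_{i=1}^M\|g_t^i-g_a^i\|^2\le4\Lambda n\big(f(w_a)-f(w_{a+2n})\big).\tag{6}$$

*Proof.* Since $\langle g_t,p_t\rangle=\|p_t\|^2$, smoothness gives $f(w_{t+1})\le f(w_t)-\|p_t\|^2/(2L)$. Inequality (4) follows by Cauchy–Schwarz.

For item 2, we have $\langle g_t,w_t-w_a\rangle=\langle p_t,w_t-w_a\rangle$. This follows from (3) if $t\ge0$, and from $w_t=w_a$ if $t<0$. Moreover,

$$\langle p_t,w_t-w_a\rangle=\frac L2\|w_t-w_a\|^2-\frac L2\|w_{t+1}-w_a\|^2+\frac{\|p_t\|^2}{2L}.$$

Summing over $t$ and using item 1 gives (5).

For item 3, write $\Delta=f(w_a)-f(w_{a+2n})$. A convex $L$-smooth function $\phi$ satisfies

$$\|\nabla\phi(x)-\nabla\phi(y)\|^2\le2L\big(\phi(y)-\phi(x)+\langle\nabla\phi(x),x-y\rangle\big)$$

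by [25, Theorem 2.1.5]. In the convex case, averaging this inequality over clients gives

$$\frac1M\sum_i\|g_t^i-g_a^i\|^2\le2L\big(f(w_a)-f(w_t)+\langle g_t,w_t-w_a\rangle\big).$$

By monotonicity of $f(w_t)$ and (5), the sum over $t$ is at most $2L\big((2n-1)\Delta+\Delta\big)=4Ln\Delta$.

Without convexity, smoothness and (4) bound each of the $2n$ terms by $4Ln\Delta$. Their sum is at most $8Ln^2\Delta\le4\Lambda n\Delta$. ∎

Define $G_k=\sum_{t\in I_k}g_t$ and $Z_k=\mathsf S_k-G_k=\sum_{t\in I_k}\xi_t$. Put

$$z_k=\begin{cases}\mathbb E\|Z_k\|^2&\text{under (U)},\\2\,\mathbb E\|e_{kb}\|^2+2\,\mathbb E\|e_{(k+1)b}\|^2&\text{under (B)}.\end{cases}$$

Under (B), $Z_k=e_{kb}-e_{(k+1)b}$. Thus $\mathbb E\|Z_k\|^2\le z_k$ in both settings. Finally, define

$$c_k=16\big(\mathbb E\|G_k-G_{k-1}\|^2+z_k+z_{k-1}\big).$$

A *window* is an interval $[s,s+n)$, where $n$ is a scale and $s\ge0$ is a multiple of $n$.

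**Lemma 2.** *For every window $[s,s+n)$,*

$$\mathbb E\Big\|\sum_{t=s}^{s+n-1}g_t\Big\|^2\le4Ln\,(F_s-F_{s+n})+\sum_{k:\,I_k\subseteq[s,s+n)}c_k.$$

*Proof.* Let $k_0=s/b$ and $k_1=(s+n)/b$. Sums over $k$ range over $k_0\le k<k_1$. Put $G_k^\perp=G_k-\Pi_kG_k$ and $U=\sum_kG_k^\perp$, so that

$$\sum_{t=s}^{s+n-1}g_t=L(w_s-w_{s+n})+U.\tag{7}$$

For $k_0\le k\le k_1$, define

$$v_k=\sum_{t=s}^{kb-1}(\mathsf D_t-p_t)=\sum_{t=s}^{kb-1}\mathsf D_t+L(w_{kb}-w_s).$$

Then $v_{k_0}=0$ and $v_{k+1}=v_k+G_k^\perp+Z_k$. For $k<k_1$, (3) gives $v_k\in V_k$. Therefore

$$\langle v_k,G_k^\perp\rangle=0.\tag{8}$$

We claim that

$$\mathbb E\|U\|^2\le\sum_k\big(4\,\mathbb E\|G_k^\perp\|^2+6z_k\big).\tag{9}$$

*Setting (U).* The vector $v_k$ is $\mathcal F_{kb}$-measurable, and $\mathbb E[Z_k\mid\mathcal F_{kb}]=0$. Together with (8), this gives

$$\mathbb E\|v_{k_1}\|^2=\sum_k\mathbb E\|G_k^\perp+Z_k\|^2\le\sum_k\big(2\,\mathbb E\|G_k^\perp\|^2+2z_k\big).$$

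Since $U=v_{k_1}-\sum_kZ_k$ and $\mathbb E\|\sum_kZ_k\|^2=\sum_kz_k$, we obtain (9).

*Setting (B).* Put $y_k=v_k+e_{kb}$. Then $y_{k_0}=e_s$ and $y_{k+1}=y_k+G_k^\perp$. By (8),

$$\|y_{k+1}\|^2=\|y_k\|^2+2\langle e_{kb},G_k^\perp\rangle+\|G_k^\perp\|^2\le\|y_k\|^2+\|e_{kb}\|^2+2\|G_k^\perp\|^2.$$

Since $U=y_{k_1}-e_s$, it follows that

$$\|U\|^2\le4\|e_s\|^2+\sum_k\big(2\|e_{kb}\|^2+4\|G_k^\perp\|^2\big),$$

which implies (9).

In both settings, $\mathsf S_{k-1}\in V_k$ gives $\|G_k^\perp\|\le\|G_k-\mathsf S_{k-1}\|$. Hence

$$\mathbb E\|G_k^\perp\|^2\le2\,\mathbb E\|G_k-G_{k-1}\|^2+2z_{k-1}.$$

With (9), this yields $2\,\mathbb E\|U\|^2\le\sum_kc_k$. The lemma now follows from (7) and (4). ∎

We next bound the $c_k$ by the recent decrease of $f$. Call $E_j=\{jK,\dots,(j+1)K-1\}$ an *epoch*, and set

$$\mathsf d_j=F_{jK}-F_{(j+1)K},\qquad\mathsf c_j=\sum_{k:\,I_k\subseteq E_j}c_k,\qquad\mathsf z_j=\sum_{k:\,I_k\subseteq E_j}z_k.$$

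For a nonnegative sequence $(x_j)$ that vanishes for $j<0$, write

$$\hat x_j=\sum_{l\le j}2^{l-j}x_l.$$

Then $\hat x_{j-1}\le2\hat x_j$. In particular, if $x_j\le y_{j-1}+y_j$ for all $j$, then $\hat x_j\le3\hat y_j$.

**Lemma 3.** *For all $j\ge0$, we have $\mathsf c_j\le C_0\Lambda b^2\,\hat{\mathsf d}_j$, where $C_0=6400$.*

*Proof.* **Step 1: the residuals.** Put $\nu_t^i=\frac1K\sum_{u=1}^K\xi_{t-u}^i$, and define

$$\mathsf R_j=\sum_{t\in E_j}\frac1M\sum_i\mathbb E\|r_t^i\|^2,\qquad\mathsf N_j=\sum_{t\in E_j}\frac1M\sum_i\mathbb E\|\nu_t^i\|^2,$$

$$\Gamma_j=\sum_{t\in E_{j-1}\cup E_j}\frac1M\sum_i\mathbb E\|g_t^i-g_{(j-1)K}^i\|^2.$$

These sequences vanish for $j<0$. By (6), $\Gamma_j\le4\Lambda K(\mathsf d_{j-1}+\mathsf d_j)$, and so

$$\hat\Gamma_j\le12\Lambda K\,\hat{\mathsf d}_j.\tag{10}$$

For $t\in E_j$ and $a=(j-1)K$, we have

$$g_t^i-\bar{\mathsf D}_t^i=(g_t^i-g_a^i)-\frac1K\sum_{u=1}^K(g_{t-u}^i-g_a^i)-\nu_t^i.$$

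Therefore

$$\|r_t^i\|^2\le4\|g_t^i-g_a^i\|^2+\frac4K\sum_{u=1}^K\|g_{t-u}^i-g_a^i\|^2+2\|\nu_t^i\|^2.$$

Summing over $t\in E_j$ and averaging gives

$$\mathsf R_j\le8\Gamma_j+2\mathsf N_j.\tag{11}$$

**Step 2: the compression errors.** We show that

$$\hat{\mathsf z}_j\le192\,\Lambda b^2\,\hat{\mathsf d}_j.\tag{12}$$

*Setting (U).* Since the $\xi_t^i$ are uncorrelated,

$$\mathsf N_j\le\frac\beta K(\mathsf R_{j-1}+\mathsf R_j),\qquad\mathsf z_j\le\frac\beta M\mathsf R_j.$$

By (11) and $K\ge12\beta$, we get $\hat{\mathsf R}_j\le8\hat\Gamma_j+\frac12\hat{\mathsf R}_j$. Hence $\hat{\mathsf R}_j\le192\Lambda K\hat{\mathsf d}_j$ by (10). As $\beta K/M\le b^2$, this proves (12).

*Setting (B).* By H1′ and Young's inequality with parameter $\delta/2$,

$$\mathbb E\|e_{t+1}^i\|^2\le\Big(1-\frac\delta2\Big)\mathbb E\|e_t^i\|^2+\frac2\delta\,\mathbb E\|r_t^i\|^2.\tag{13}$$

Define

$$X_j=\frac1M\sum_i\mathbb E\|e_{jK}^i\|^2+\frac2\delta\mathsf R_j.$$

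By (13), $\frac1M\sum_i\mathbb E\|e_t^i\|^2\le X_j$ for $jK\le t\le(j+1)K$. Since $K=b$ and $\nu_t^i=(e_{t-K}^i-e_t^i)/K$, we obtain

$$\mathsf z_j\le4X_j,\qquad\mathsf N_j\le\frac2K(X_{j-1}+X_j).$$

Thus (11) gives $\hat{\mathsf R}_j\le8\hat\Gamma_j+\frac{12}K\hat X_j$.

Iterating (13) over $E_{j-1}$ and using $(1-\delta/2)^K\le e^{-50}$ gives

$$X_j\le e^{-50}X_{j-1}+\frac2\delta(\mathsf R_{j-1}+\mathsf R_j).$$

Combining the last two bounds,

$$\hat X_j\le\frac{48}\delta\hat\Gamma_j+\Big(2e^{-50}+\frac{72}{\delta K}\Big)\hat X_j\le\frac{48}\delta\hat\Gamma_j+\frac34\hat X_j.$$

Hence $\hat X_j\le2K\hat\Gamma_j\le24\Lambda b^2\hat{\mathsf d}_j$, which proves (12).

**Step 3: conclusion.** Let $a=(k-1)b$. Cauchy–Schwarz, Jensen's inequality and (6) give

$$\mathbb E\|G_k-G_{k-1}\|^2\le2b\sum_{t=a}^{a+2b-1}\mathbb E\|g_t-g_a\|^2\le8\Lambda b^2\big(F_{(k-1)b}-F_{(k+1)b}\big).$$

The sum over the blocks of $E_j$ is at most $8\Lambda b^2(\mathsf d_{j-1}+2\mathsf d_j)\le16\Lambda b^2\hat{\mathsf d}_j$. The corresponding sum of $z_k+z_{k-1}$ is at most $2\mathsf z_j+\mathsf z_{j-1}\le2\hat{\mathsf z}_j$. By (12), $\mathsf c_j\le16(16+384)\Lambda b^2\hat{\mathsf d}_j$. ∎

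### A.1 Proof of Theorem 1: convex case

Monotonicity follows from item 1 of Lemma 1. We prove items 1 and 2 of the theorem together, with $\Lambda=L$.

Set $\varphi(x)=2x/\mu$ for item 1, and $\varphi(x)=R^2$ for item 2. In both cases $\varphi$ is nondecreasing, and

$$\mathbb E\operatorname{dist}(w_t,W^*)^2\le\varphi(F_t).$$

**Step 1: one window.** Fix a window $[s,s+n)$, and let $w^*$ be the point of $W^*$ nearest to $w_s$. By convexity and (5),

$$\sum_{t=s}^{s+n-1}\big(f(w_t)-f^*\big)\le\sum_{t=s}^{s+n-1}\langle g_t,w_t-w^*\rangle\le f(w_s)-f(w_{s+n})+\Big\langle\sum_{t=s}^{s+n-1}g_t,\ w_s-w^*\Big\rangle.$$

Move $f(w_s)-f(w_{s+n})$ to the left. The left side becomes $\sum_{t=s+1}^{s+n}(f(w_t)-f^*)$, which is at least $n(f(w_{s+n})-f^*)$. Taking expectations, then applying Cauchy–Schwarz and Lemma 2, we get

$$n^2F_{s+n}^2\le\varphi(F_s)\Big(4Ln(F_s-F_{s+n})+\sum_{k:\,I_k\subseteq[s,s+n)}c_k\Big).\tag{14}$$

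**Step 2: halving the error.** For $q\ge0$, put

$$\Delta_q=2^{-q}F_0,\qquad\kappa_q=L\varphi(\Delta_q)/\Delta_q.$$

We have $\kappa_q\ge2$. For item 2, this uses $F_0\le LR^2/2$. Let $\ell_q$ be the least power of two that is at least $\min\{b,\sqrt{\kappa_q}\}$. Then $n_q=\ell_qb\le b^2$ is a scale. Set

$$J_q=\Big\lceil4\kappa_q\Big(\frac4{n_q}+\frac{6C_0}{\ell_q^2}\Big)\Big\rceil.$$

Split time into consecutive stages, starting at $0$. The length of stage $q$ is the least multiple of $K$ that is at least $\max\{(J_q+1)n_q,\,2K\}$. Stage $q$ therefore consists of epochs $j_q\le j<j_{q+1}$, with $j_{q+1}\ge j_q+2$. It contains $J_q$ disjoint windows of length $n_q$.

We prove by induction that $F_{j_qK}\le\Delta_q$. This holds for $q=0$. Assume that it holds up to $q$.

If epoch $l$ belongs to stage $q-h$ with $h\ge1$, then $j_q-l\ge2h-1$. The $\mathsf d_l$ of that stage sum to at most $2^h\Delta_q$. Hence

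$$\sum_{j=j_q}^{j_{q+1}-1}\hat{\mathsf d}_j\le2\sum_{l\ge j_q}\mathsf d_l+2\sum_{l<j_q}2^{l-j_q}\mathsf d_l\le2\Delta_q+\sum_{h\ge1}4^{1-h}2^h\Delta_q=6\Delta_q.$$

By Lemma 3, the $c_k$ of stage $q$ sum to at most $6C_0Lb^2\Delta_q$.

Now sum (14) over the $J_q$ windows. On each of them, $F_s\le\Delta_q$ and $F_{s+n_q}\ge F_{j_{q+1}K}$. Therefore

$$F_{j_{q+1}K}^2\le\frac{\varphi(\Delta_q)\,(4Ln_q+6C_0Lb^2)\,\Delta_q}{J_qn_q^2}=\frac{\kappa_q}{J_q}\Big(\frac4{n_q}+\frac{6C_0}{\ell_q^2}\Big)\Delta_q^2\le\frac{\Delta_q^2}4.$$

This completes the induction.

**Step 3: counting rounds.** We have $b\kappa_q/\ell_q\le\kappa_q+b\sqrt{\kappa_q}$ and $n_q\le2b\sqrt{\kappa_q}$. The length of stage $q$ is thus at most

$$16\kappa_q+24C_0\frac{b\kappa_q}{\ell_q}+2n_q+2K=O\big(\kappa_q+b\sqrt{\kappa_q}+K\big).$$

After $Q$ stages, the error is at most $\varepsilon$. For item 1, $\kappa_q=2\kappa$ for every $q$. For item 2, $\kappa_q$ doubles at each stage and $\kappa_{Q-1}\le LR^2/\varepsilon$. Summing the lengths proves both items. ∎

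### A.2 Proof of Theorem 1: non-convex case

Here $\Lambda\le2KL$, and $n=Kb^2$ is a scale. Split $[0,T)$ into $J=T/n$ windows. For the window starting at $s$, let $\bar g_s$ and $\bar w_s$ be the averages of $g_t$ and $w_t$.

Since $\sum_j\hat{\mathsf d}_j\le2F_0$, Lemma 3 gives $\sum_kc_k\le4C_0LnF_0$. Summing Lemma 2 over the windows yields

$$\frac1J\sum_s\mathbb E\|\bar g_s\|^2\le\frac{4(1+C_0)LF_0}T.\tag{15}$$

Expand $\nabla f(w_t)$ to first order around $\bar w_s$. The linear terms average to zero over the window. Using (4),

$$\|\bar g_s-\nabla f(\bar w_s)\|\le\frac H{2n}\sum_t\|w_t-\bar w_s\|^2\le\frac H{2n}\sum_t\|w_t-w_s\|^2\le\frac{Hn}L\big(f(w_s)-f(w_{s+n})\big).$$

The average of the right side over the windows is at most $Hn^2F_0/(LT)$. Item 3 follows from this bound, (15) and Jensen's inequality. ∎

## Appendix B. Proof of Theorem 2

We use Nesterov's chain [25], split between clients as in [26], with random message dropping in the spirit of [10, 11]. The argument tracks only the supports of vectors, so free scalars do not affect it.

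**Step 1: the instance.** For $x=(x_1,x_2,\dots)\in\ell^2$, set $x_0=1$ and define

$$\phi_\sigma(x)=\frac{L-\mu}4\sum_{j\ge1,\ j\equiv\sigma\ (\mathrm{mod}\ 2)}(x_{j-1}-x_j)^2,\qquad\sigma\in\{0,1\}.$$

The terms of each sum involve disjoint coordinates, so $\phi_\sigma$ is convex and $(L-\mu)$-smooth.

Write $w=(w^{(1)},\dots,w^{(P)})\in(\ell^2)^P$. Divide the clients into $2P$ groups of equal size, indexed by $(h,\sigma)\in[P]\times\{0,1\}$. A client in group $(h,\sigma)$ holds

$$f_i(w)=\frac\mu2\|w\|^2+\phi_\sigma(w^{(h)}).$$

This function is $L$-smooth and $\mu$-strongly convex. Each component $x$ of the minimizer $w^*$ of $f$ solves

$$\mu x_j+\frac{L-\mu}{4P}(2x_j-x_{j-1}-x_{j+1})=0,\qquad j\ge1.$$

Thus $x_j=e^{-\gamma j}$, where $\gamma>0$ satisfies $2\cosh\gamma-2=4P/(\kappa-1)$. In particular,

$$\gamma\le2\sqrt{\frac P{\kappa-1}},\qquad e^\gamma\le2+\frac{4P}{\kappa-1}.\tag{16}$$

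Let $\theta$ be a Bernoulli variable with mean $1/\tau$, drawn afresh at each round.

- Under H1, take $\mathcal C(x)=\beta\theta x$, with an independent $\theta$ for each client. Each group then has a single client.
- Under H1′, take $\mathcal C(x)=\theta x$, with the same $\theta$ for all clients.

These compressors satisfy their respective assumptions. In both cases, each group has one coin per round.

**Step 2: the progress of a protocol.** Set $\pi_h(0)=1$. Let $\pi_h(t+1)-\pi_h(t)$ be the round-$t$ coin of the group $(h,\sigma)$ with $\sigma\not\equiv\pi_h(t)\pmod2$. Then $\pi_h(T)-1$ is binomial with parameters $T$ and $1/\tau$.

We claim that

$$\mathcal P_t\subseteq\{w:\ w_j^{(h)}=0\ \text{ for all } h \text{ and all } j>\pi_h(t)\}.$$

This holds at $t=0$. Assume that it holds at time $t$. For $\pi\ge1$ and $\sigma\equiv\pi\pmod2$, the map $\nabla\phi_\sigma$ preserves the span of the first $\pi$ coordinates. A client of group $(h,\sigma)$ therefore reaches no new coordinate if $\sigma\equiv\pi_h(t)$. Otherwise, the only new coordinate it can reach is $\pi_h(t)+1$ in component $h$. Its message is zero unless its coin equals one. This proves the claim at time $t+1$.

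Since $w_T\in\mathcal P_T$,

$$\|w_T-w^*\|^2\ge\sum_{h=1}^P\sum_{j>\pi_h(T)}e^{-2\gamma j}=\frac{\|w^*\|^2}P\sum_{h=1}^Pe^{-2\gamma\pi_h(T)}.$$

Taking expectations gives

$$\mathbb E\|w_T-w^*\|^2\ge e^{-2\gamma}\Big(1-\frac{1-e^{-2\gamma}}\tau\Big)^T\|w^*\|^2.$$

By (16), $(1-e^{-2\gamma})/\tau\le\min\{1,2\gamma\}/\tau\le1/N_*$. Finally, $F_T\ge\frac\mu2\mathbb E\|w_T-w^*\|^2$ and $F_0\le\frac L2\|w^*\|^2$. The bound on $e^\gamma$ in (16) completes the proof. ∎
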